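# How Far Can Subspace Mean-Variance Portfolios Be Improved? A Square-Root Law for Gaussian Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Yuan (2016) proposed investing in a few leading principal components and justified the proposal through a factor model. We ask how much better other strategies can do when no factor model is assumed. Returns are independent and normal, with an arbitrary nonzero mean, an arbitrary nonsingular covariance matrix and any number of assets. A competing rule may use fixed benchmark portfolios, such as $1/N$, and may be tailored to the market, provided that it is equivariant under the rotations fixing the benchmarks. We prove a finite-sample lower bound on its loss in squared Sharpe ratio. We then show that one split-sample subspace portfolio has normalized loss at most a constant times the square root of the best competitor's, plus the cost of weighting the benchmarks. With the $1/N$ benchmark, no rule can improve on the square root. When the optimal Sharpe ratio is bounded away from zero and the benchmarks are few relative to the estimation window, this yields a necessary and sufficient condition for some competitor to be asymptotically efficient. The subspace portfolio is efficient whenever the condition holds.

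**Keywords:** Asymptotic efficiency, equivariance, estimation error, lower bound, mean-variance analysis, Sharpe ratio. (*JEL* C13, G11)

## 1 Introduction

The efficient portfolio of Markowitz (1952) depends on moments that must be estimated. With many assets, the resulting errors can erase the gain over equal weighting (DeMiguel, Garlappi and Uppal, 2009). Chen and Yuan (2016) addressed this difficulty with two statements about a market of $N$ assets observed for $T$ periods. The first is that the sample mean-variance portfolio retains only a fraction $O_p(\sqrt{T/N})$ of the optimal Sharpe ratio. The second is that, when a fixed number of pervasive factors price the assets, optimizing over the leading sample principal components is asymptotically efficient. They also remarked that the subspace could be formed from any portfolios the investor favors.

A factor model is only a sufficient condition for efficiency. Is there a market in which some other strategy reaches the optimal Sharpe ratio while subspace analysis does not? The competitors must be restricted for this question to make sense, because every market has a constant rule that happens to be optimal in it. We allow every rule that singles out no direction in advance, apart from $q$ given benchmark portfolios. With equal weighting as the only benchmark, this class contains all seven rules in Table 1 of Chen and Yuan (2016).

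For independent normal returns, we obtain the following results.

First, we bound the loss in squared Sharpe ratio of every such rule from below, market by market, with explicit constants. There is no condition on $N/T$, on eigenvalue gaps or on the condition number.

Second, let $s_*$ be the optimal Sharpe ratio and $R^*$ the smallest expected loss of any competitor in the market at hand. For $T\ge 10(q+1)$, we construct one split-sample subspace portfolio whose expected loss $R$ satisfies
$$
\frac{R}{1+s_*^2}\le C\left(\sqrt{\frac{R^*}{1+s_*^2}}+\frac{q+1}{T}\right)
$$
in every market, with $C$ an absolute constant. An example with the $1/N$ benchmark shows that no rule can improve on the square root.

Third, when $q=o(T)$ and $s_*$ is bounded away from zero, we characterize the markets in which some competitor is asymptotically efficient. Without benchmarks and with $s_*$ also bounded above, the original unsplit rule, at a suitable dimension, is efficient in all of these markets if $N=O(T)$. This fails along every sequence with $T\to\infty$ and $N/T\to\infty$.

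Several lines of earlier work are close to ours. Pav (2014) derived a Cramér–Rao bound on the Sharpe ratio of estimated portfolios. It involves only $N$, $T$ and $s_*$, and so concerns rules that draw no advantage from the covariance spectrum. Da, Nagel and Xiu (2024) determined how much of the Sharpe ratio due to pricing errors can be learned within a linear factor model. Ledoit and Wolf (2017) optimized over rotation-equivariant covariance estimators when $N$ and $T$ grow proportionally. Lu, Yang and Zhang (2024) showed that the pseudoinverse portfolio can benefit from a factor structure. In linear regression, Kim, Fu, Bartlett, Lee and Wu (2026) proved that tuned principal component regression is within a constant factor of every monotone spectral filter, instance by instance. Our competitors need not be spectral, monotone or linear in the sample mean, and they may use benchmarks.

Our lower bound builds on the equivariant Cramér–Rao method that Wahl (2020, 2021) developed for principal subspaces. Two features require new arguments. The Sharpe ratio normalizes the weights by an unknown risk, and the admissible rotations must fix benchmarks that may lie anywhere relative to the eigenvectors. Our upper bound uses the range approximation argument of Halko, Martinsson and Tropp (2011) and penalized selection in the style of Birgé and Massart (2001).

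Section 2 gives the lower bound and defines the portfolio. Section 3 establishes its properties, and Section 4 contains the examples. Section 5 concludes. Proofs are in the appendices.

## 2 Subspace Mean-Variance Analysis with Benchmarks

Throughout, the excess returns $\mathbf r_1,\dots,\mathbf r_T\in\mathbb R^N$ are independent and normal, with mean $E\ne0$ and positive definite covariance matrix $\Sigma$. We call $(E,\Sigma)$ a market. The eigenvalues of $\Sigma$ are $\theta_1\ge\dots\ge\theta_N$, with orthonormal eigenvectors $\eta_j$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

Risk aversion does not affect Sharpe ratios, so we set it to one and write
$$
\mathbf w_{\rm mv}=\Sigma^{-1}E,\qquad \|\mathbf w\|_\Sigma^2=\mathbf w^\top\Sigma\mathbf w,\qquad s(\mathbf w)=\frac{\mathbf w^\top E}{\|\mathbf w\|_\Sigma},\qquad s_*=s(\mathbf w_{\rm mv}),
$$
with $s(0)=0$. The loss of a portfolio is
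$$
L(\mathbf w)=s_*^2-\max\{s(\mathbf w),0\}^2=\min_{t\ge0}\|t\mathbf w-\mathbf w_{\rm mv}\|_\Sigma^2. \tag{1}
$$
A rule $\widehat{\mathbf w}$ is a measurable, possibly randomized, function of the returns. Along a sequence of markets, it is *asymptotically efficient* if $s(\widehat{\mathbf w})/s_*\to_p1$. This is equivalent to $\mathbb EL(\widehat{\mathbf w})=o(s_*^2)$.

Let $\mathcal B\subset\mathbb R^N$ be a nonrandom subspace of dimension $q\ge0$, spanned by the benchmarks. Let $\mathcal G$ be the group of orthogonal matrices that fix every vector of $\mathcal B$. A rule is *$\mathcal B$-equivariant* if, for every data set and every $O\in\mathcal G$,
$$
\widehat{\mathbf w}(O\mathbf r_1,\dots,O\mathbf r_T)=O\,\widehat{\mathbf w}(\mathbf r_1,\dots,\mathbf r_T),
$$
with equality in distribution for randomized rules. Examples include the sample mean-variance portfolio, principal component portfolios, eigenvalue shrinkage, and shrinkage towards the benchmarks. Define
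$$
R^*=R^*(E,\Sigma)=\inf\{\mathbb EL(\widehat{\mathbf w}):\widehat{\mathbf w}\text{ is }\mathcal B\text{-equivariant}\}.
$$

The infimum is taken separately in each market. The competitor may therefore know the spectrum, the Sharpe ratio of every eigenportfolio, and the exposure of every benchmark to every eigenportfolio.

The quantity $R^*$ also constrains rules that are not equivariant. If $U$ is Haar distributed on $\mathcal G$, then $U^\top\widehat{\mathbf w}(U\mathbf r_1,\dots,U\mathbf r_T)$ is equivariant for any rule $\widehat{\mathbf w}$. Hence the expected loss of any rule, averaged over the markets $(UE,U\Sigma U^\top)$, is at least $R^*$.

Our results involve two functions of a variance level $\lambda>0$:
$$
D(\lambda)=\sum_{j=1}^N\min\left\{1,\frac{\theta_j^2}{\lambda^2}\right\}, \tag{2}
$$
$$
F(\lambda)=\min_{\mathbf b\in\mathcal B,\ t\in\mathbb R}\left\{\sum_{j=1}^N\frac{\lambda^2}{\lambda^2+\theta_j^2}\,\theta_j\big[\eta_j^\top(\mathbf w_{\rm mv}-\mathbf b-tE)\big]^2+\lambda^2t^2\right\}. \tag{3}
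$$
The function $D$ is an effective number of principal components, and is continuous and nonincreasing. The function $F$ is nondecreasing. It measures the squared Sharpe ratio left in directions of variance below about $\lambda$, after using the benchmarks and a penalized position in the portfolio with weights $E$. Thus $D/T$ and $F$ play the roles of the estimation error and the systematic error of Chen and Yuan (2016).

**Theorem 1.** *In every market, for every $\mathcal B$-equivariant rule and every $\lambda>0$,*
$$
\mathbb EL(\widehat{\mathbf w})\ \ge\ s_*^2-\mathbb E s^2(\widehat{\mathbf w})\ \ge\ \frac{D(\lambda)-q-3}{D(\lambda)+T+2}\;F\!\left(\lambda\sqrt{1+\frac{D(\lambda)}{T+2}}\right).
$$

In particular, taking $q=0$ and $\lambda=\theta_N$ gives
$$
\frac{\mathbb Es^2(\widehat{\mathbf w})}{s_*^2}\le\frac{3+(T+2)\{1+(1+s_*^2)\theta_1^2/\theta_N^2\}}{N}. \tag{4}
$$
When $s_*$ and $\theta_1/\theta_N$ are bounded, this extends the rate $\sqrt{T/N}$ in Theorem 1 of Chen and Yuan (2016) from one rule to all rotation-equivariant rules.

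Their theorem is stated without a condition on the spectrum, but some condition is needed. Its proof uses $(\Sigma^{1/2}S\Sigma^{1/2})^+=\Sigma^{-1/2}S^+\Sigma^{-1/2}$, which can fail for singular $S$. Section 4.2 gives a counterexample to the unrestricted statement.

Formula (3) suggests investing in the benchmarks, the leading eigenportfolios, and the portfolio weighted by mean returns. Assume $T\ge10(q+1)$ and put $\bar d=\min\{N,\lfloor T/10\rfloor\}$. From the first $\lfloor T/2\rfloor$ observations, compute the sample mean $\widehat E$ and the ordered eigenvectors $\widehat\eta_j$ of the sample covariance matrix. Set
$$
\mathcal P_d=\mathcal B+\operatorname{span}\{\widehat E,\widehat\eta_1,\dots,\widehat\eta_d\},\qquad 0\le d\le\bar d.
$$
Let $\widetilde E$ and $\widetilde\Sigma$ be the sample mean and unbiased sample covariance matrix of the remaining observations. The subspace mean-variance portfolio and its in-sample squared Sharpe ratio are
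$$
\widetilde{\mathbf w}_d=\arg\min_{\mathbf w\in\mathcal P_d}\{\mathbf w^\top\widetilde\Sigma\mathbf w-2\mathbf w^\top\widetilde E\},\qquad \widetilde s_d^{\,2}=\widetilde E^\top\widetilde{\mathbf w}_d.
$$
For a sufficiently large absolute constant $C_0$, define
$$
\widehat d=\arg\max_{0\le d\le\bar d}\left\{\widetilde s_d^{\,2}-C_0(1+\widetilde s_{\bar d}^{\,2})\frac dT\right\},\qquad \widehat{\mathbf w}_{\rm sub}=\widetilde{\mathbf w}_{\widehat d}. \tag{5}
$$
Ties go to the smallest $d$, and the portfolio is zero on the null event where it is not well defined. This rule is $\mathcal B$-equivariant and uses no knowledge of the market.

## 3 Econometric Properties

The two functions that limit every competitor also control the subspace portfolio.

**Theorem 2.** *If $T\ge10(q+1)$, then in every market*
$$
\mathbb EL(\widehat{\mathbf w}_{\rm sub})\le C\inf_{\lambda>0}\left\{F(\lambda)+(1+s_*^2)\frac{D(\lambda)+q+1}{T}\right\}.
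$$

Roughly, the lower bound is the product of $F$ and $D/T$, while the upper bound is their sum. Balancing the two gives the square-root law.

**Corollary 3.** *If $T\ge10(q+1)$, then in every market*
$$
R^*\le\mathbb EL(\widehat{\mathbf w}_{\rm sub})\le C\left\{\sqrt{(1+s_*^2)R^*}+(1+s_*^2)\frac{q+1}{T}\right\}.
$$

**Corollary 4.** *Consider a sequence of markets with $T\to\infty$, $q=o(T)$ and $s_*$ bounded away from zero. The number of assets is unrestricted. The following are equivalent.*

*(a) Some sequence of $\mathcal B$-equivariant rules is asymptotically efficient.*

*(b) There are levels $\lambda=\lambda_T$ with $D(\lambda)=o(T)$ and $F(\lambda)=o(s_*^2)$.*

*(c) The portfolio $\widehat{\mathbf w}_{\rm sub}$ is asymptotically efficient.*

*If moreover $q=0$ and $s_*$ is bounded, they are equivalent to the existence of $d=d_T\in\{1,\dots,N\}$ such that*
$$
\frac1T\Big(d+\sum_{j>d}\frac{\theta_j^2}{\theta_d^2}\Big)\to0\qquad\text{and}\qquad\sum_{j>d}\frac{(\eta_j^\top E)^2}{\theta_j}\to0. \tag{6}
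$$

Kozak, Nagel and Santosh (2018) argued from the absence of near-arbitrage that high-variance principal components should account for expected returns. Condition (6) is a statistical counterpart. A rotation-equivariant investor can learn the efficient portfolio only if such components carry almost all of its Sharpe ratio.

The eigenvalues enter (6) through their squares. For example, suppose that $N\gg T$ and that a single priced factor of variance $\theta_1$ stands above a flat unit spectrum. Then (6) reads $\theta_1\gg\sqrt{N/T}$, whereas consistency of $\widehat\eta_1$ requires $\theta_1\gg N/T$. This reflects the known difference between estimating the left and right singular vectors of a rectangular matrix (see, e.g., Cai and Zhang, 2018).

To compare with Chen and Yuan (2016), let $q=0$ and take the normal version of their model:
$$
\Sigma=B\Sigma_fB^\top+\Sigma_\varepsilon,\qquad E=B\boldsymbol\mu_f+\boldsymbol\alpha .
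$$
Here the number $K$ of factors, $\Sigma_f\succ0$ and $\boldsymbol\mu_f\neq0$ are fixed, and $N\to\infty$. The eigenvalues of $B^\top B/N$ and $\Sigma_\varepsilon$ are bounded away from zero and infinity, and $\|\boldsymbol\alpha\|$ is bounded. Then $s_*\asymp1$, $\theta_K\asymp N$ and $\theta_{K+1}\asymp\theta_N\asymp1$.

Let $a$ be the distance from $\boldsymbol\alpha$ to the column space of $B$. By the Davis–Kahan theorem, the projections onto that space and onto $\operatorname{span}\{\eta_1,\dots,\eta_K\}$ differ by $O(1/N)$. Since $\|E\|=O(\sqrt N)$,
$$
\Big\{\sum_{j>K}(\eta_j^\top E)^2\Big\}^{1/2}=a+O(N^{-1/2}).
$$
Theorem 2 with $\lambda=\sqrt N$ therefore gives an expected loss of $O(T^{-1}+N^{-1}+a^2)$. For $a=0$, this is the square of their rate.

Moreover, the first expression in (6) is of order $N/T$ for every $d>K$. Efficiency is thus attainable if and only if $\min\{a,N/T\}\to0$. In particular, bounded pricing errors do not suffice in their Theorem 2, whose proof takes $\boldsymbol\alpha=0$. This agrees with the message of Da, Nagel and Xiu (2024).

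## 4 Examples

### 4.1 The Square Root Cannot Be Improved

One might suspect that a better rule would come within a constant factor of $R^*$ in every market. The next result excludes this.

**Theorem 5.** *Let $\mathcal B=\operatorname{span}\{\mathbf 1\}$ and $3\le N\le(T-1)/2$. There are $2^{N-1}$ markets, with a common diagonal covariance matrix and $1\le s_*^2\le2$, such that*

*(i) in each of them, $R^*\le C(N/T)^2$;*

*(ii) every rule, equivariant or not, has $\mathbb EL(\widehat{\mathbf w})\ge cN/T$ in at least one of them.*

Let $N\to\infty$ with $N/T\to0$. It follows that, for this benchmark, no rule satisfies $\mathbb EL\le\psi(R^*)+C/T$ in all markets with $1\le s_*^2\le2$, if $\psi$ is nondecreasing and $\psi(x)=o(\sqrt x)$ as $x\to0$.

### 4.2 When the Sample Need Not Be Split

In this subsection, $\widehat E$, $\widehat\theta_k$ and $\widehat\eta_k$ come from the full sample. The rule of Chen and Yuan (2016) is
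$$
\widehat{\mathbf w}_d=\sum_{k=1}^d\widehat\theta_k^{-1}\widehat\eta_k\widehat\eta_k^\top\widehat E,\qquad 1\le d\le\min\{N,T-1\}.
$$

**Theorem 6.** *Let $q=0$ and $T\to\infty$.*

*(i) Suppose that $N=O(T)$ and that $s_*$ is bounded away from zero and infinity. Then $\widehat{\mathbf w}_d$ is asymptotically efficient for some nonrandom sequence $d$ if and only if (6) can be satisfied.*

*(ii) Suppose that $N/T\to\infty$, and let*
$$
\theta_1=N,\quad\theta_2=(N/T)^{3/4},\quad\theta_3=\dots=\theta_N=1,\quad E=\sqrt{\theta_1}\,\eta_1+\sqrt{\theta_2}\,\eta_2 .
$$
*Then $\widehat{\mathbf w}_{\rm sub}$ is asymptotically efficient, whereas*
$$
\max_{1\le d\le T-1}\left|\frac{s(\widehat{\mathbf w}_d)}{s_*}-\frac1{\sqrt2}\right|\to_p0 .
$$

In part (ii), even choosing $d$ with hindsight does not help. Every nonzero sample eigenvalue is at least of order $N/T$, so the second factor receives almost no weight. Hucker and Wahl (2022) and Zhao (2026) study this upward bias in regression.

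The choice $d=T-1$ is the sample mean-variance portfolio with the Moore–Penrose inverse. Its relative efficiency tends to $1/\sqrt2$ although $T/N\to0$. This is the counterexample mentioned after (4).

## 5 Conclusions and Discussions

For independent normal returns, subspace mean-variance analysis can be justified without a factor model. Under the conditions of Corollary 4, a split-sample subspace portfolio is efficient whenever any equivariant rule with the same benchmarks is. In finite samples, the possible improvement is limited by the square-root law, and the exponent is sharp.

Efficiency beyond this range requires further prior information that breaks the rotational symmetry, such as sparsity, industry membership or additional benchmarks. We have not optimized the constants, and a practical version of (5) would require calibrating $C_0$. Heavy tails and serial dependence are not covered by our proofs.

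## Appendix A – Proof of Theorem 1

In all appendices, we represent a portfolio by $\mathbf v=\Sigma^{1/2}\mathbf w$ and put $\mathbf u=\Sigma^{-1/2}E$. Then $s(\mathbf w)=\mathbf u^\top\mathbf v/\|\mathbf v\|$ and $s_*=\|\mathbf u\|$. Minimizing over $\mathbf h$ coordinate by coordinate shows that
$$
F(\lambda)=\min\left\{\|\mathbf e\|^2+\lambda^2(\|\mathbf h\|^2+t^2):\ \mathbf u=\Sigma^{1/2}\mathbf b+\Sigma\mathbf h+t\Sigma\mathbf u+\mathbf e,\ \mathbf b\in\mathcal B\right\}. \tag{7}
$$

Write $D=D(\lambda)$ and $\mu^2=\lambda^2(D+T+2)/(T+2)$. We may assume $D>q+3$ and $F(\mu)>0$, since otherwise there is nothing to prove.

### A.1 – Rotations that fix the benchmarks

Let $(\mathbf b,\mathbf h,t,\mathbf e)$ attain (7) at level $\mu$. The first-order conditions are
$$
\mathbf e\perp\Sigma^{1/2}\mathcal B,\qquad\Sigma\mathbf e=\mu^2\mathbf h,\qquad\mathbf u^\top\Sigma\mathbf e=\mu^2t.
$$
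Put $\kappa^2=\{\|\Sigma\mathbf e\|^2+(\mathbf u^\top\Sigma\mathbf e)^2\}/\lambda^2$. These conditions give
$$
\mathbf e^\top\mathbf u=F(\mu)=\|\mathbf e\|^2+\frac{T+2}{D+T+2}\,\kappa^2. \tag{8}
$$

Let $\mathcal H$ be the orthogonal complement of $\Sigma^{-1/2}\mathcal B+\operatorname{span}\{\mathbf u,\Sigma\mathbf e\}$. Its codimension is at most $q+2$. Choose an orthonormal basis $\mathbf g_1,\mathbf g_2,\dots$ of $\mathcal H$ that diagonalizes the form $\|\Sigma^{-1}\mathbf g\|^2$, in increasing order. The vectors $\Sigma^{-1}\mathbf g_i$ are then mutually orthogonal.

For $1\le i\le N-q-2$, the space $\mathcal H$ meets $\operatorname{span}\{\eta_1,\dots,\eta_{i+q+2}\}$ in dimension at least $i$. By the Courant–Fischer theorem, $\|\Sigma^{-1}\mathbf g_i\|\le1/\theta_{i+q+2}$. For these $i$, define
$$
p_i=\min\{1,\theta_{i+q+2}^2/\lambda^2\},\qquad D'=\sum_ip_i .
$$
Then
$$
D-q-2\le D'\le D,\qquad p_i\le1,\qquad p_i\lambda^2\|\Sigma^{-1}\mathbf g_i\|^2\le1. \tag{9}
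$$

Set
$$
A_i=(\Sigma^{-1/2}\mathbf g_i)(\Sigma^{1/2}\mathbf e)^\top-(\Sigma^{1/2}\mathbf e)(\Sigma^{-1/2}\mathbf g_i)^\top,
$$
$$
M_i=\Sigma^{1/2}A_i\Sigma^{-1/2}=\mathbf g_i\mathbf e^\top-(\Sigma\mathbf e)(\Sigma^{-1}\mathbf g_i)^\top .
$$
The matrix $A_i$ is antisymmetric and vanishes on $\mathcal B$. Hence $\exp(\tau A_i)\in\mathcal G$ for all real $\tau$.

Rotating the returns by $\exp(\tau A_i)$ multiplies $\Sigma^{-1/2}\mathbf r_t\sim N(\mathbf u,I)$ by $\exp(-\tau M_i^\top)$. The score $S_i$ of this normal family at $\tau=0$ has mean zero and variance
$$
I_i=T\left\{\|M_i^\top\mathbf u\|^2+\tfrac12\|M_i+M_i^\top\|_{\rm F}^2\right\}.
$$
Since $\operatorname{tr}M_i^2=\operatorname{tr}A_i^2\le0$, the second term in braces is at most $\|M_i\|_{\rm F}^2$. Because $\mathbf g_i$ is orthogonal to $\mathbf u$ and $\Sigma\mathbf e$, we obtain $I_i\le T\{\|\mathbf e\|^2+\lambda^2\kappa^2\|\Sigma^{-1}\mathbf g_i\|^2\}$. By (9),
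$$
\sum_ip_i^2I_i\le TD'(\|\mathbf e\|^2+\kappa^2). \tag{10}
$$

### A.2 – An information identity for the Sharpe ratio

For $\mathbf v\ne0$, let $\mathbf x=\mathbf v/\|\mathbf v\|$ and $\mathbf y(\mathbf v)=(\mathbf u^\top\mathbf x)\mathbf x$. Set $\mathbf x=\mathbf y=0$ if $\mathbf v=0$. We evaluate these at $\mathbf v=\Sigma^{1/2}\widehat{\mathbf w}$ and write
$$
\ell=\|\mathbf u-\mathbf y\|^2=s_*^2-s^2(\widehat{\mathbf w}).
$$
The derivative of $\mathbf y(\exp(\tau M_i)\mathbf v)$ at $\tau=0$ is
$$
\dot{\mathbf y}_i=M_i\mathbf y+\{(\mathbf u-2\mathbf y)^\top M_i\mathbf x\}\,\mathbf x,
$$
which is bounded uniformly in $\mathbf v$.

By equivariance, $\mathbb E\,\mathbf y(\exp(\tau M_i)\mathbf v)$ equals the expectation of $\mathbf y(\mathbf v)$ under the rotated law of the returns. Both expressions can be differentiated under the integral, since $\mathbf y$ and $\dot{\mathbf y}_i$ are bounded and the family is normal. Thus
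$$
\mathbb E\,\mathbf g_i^\top\dot{\mathbf y}_i=\operatorname{Cov}(\mathbf g_i^\top\mathbf y,S_i). \tag{11}
$$

The orthogonality properties of $\mathbf g_i$ give $\mathbf g_i^\top\dot{\mathbf y}_i=\mathbf e^\top\mathbf y-\Delta_i$, where
$$
\Delta_i=2(\mathbf u^\top\mathbf x)(\mathbf e^\top\mathbf x)(\mathbf g_i^\top\mathbf x)^2+\{(\mathbf u-2\mathbf y)^\top\Sigma\mathbf e\}(\mathbf g_i^\top\mathbf x)(\mathbf x^\top\Sigma^{-1}\mathbf g_i).
$$
For $\mathbf v\neq0$, let $\varphi\in[0,\pi/2]$ be the angle between the lines through $\mathbf x$ and $\mathbf u$. Then $\sqrt\ell=s_*\sin\varphi$ and $\|\mathbf u-2\mathbf y\|=s_*$. By Bessel's inequality and (9),
$$
\sum_i(\mathbf g_i^\top\mathbf x)^2\le\sin^2\varphi,\qquad\sum_ip_i^2(\mathbf x^\top\Sigma^{-1}\mathbf g_i)^2\le\lambda^{-2}.
$$
Consequently,
$$
\Big|\sum_ip_i\Delta_i\Big|\le2s_*\|\mathbf e\|\cos\varphi\sin^2\varphi+s_*\kappa\sin\varphi\le\sqrt\ell\,(\|\mathbf e\|+\kappa). \tag{12}
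$$
The final bound also holds when $\mathbf v=0$, since then every $\Delta_i$ is zero.

### A.3 – Completing the proof

Multiply (11) by $p_i$ and sum over $i$. Let $V=\mathbb E\|\mathbf y-\mathbb E\mathbf y\|^2$. By (10), (12) and the Cauchy–Schwarz inequality,
$$
D'\,\mathbf e^\top\mathbf u\le D'\|\mathbf e\|\,\|\mathbf u-\mathbb E\mathbf y\|+\sqrt{V\,TD'(\|\mathbf e\|^2+\kappa^2)}+\sqrt{\mathbb E\ell}\,(\|\mathbf e\|+\kappa).
$$
Since $\|\mathbf u-\mathbb E\mathbf y\|^2+V=\mathbb E\ell$, the right side is at most $(a_1+a_2)\sqrt{\mathbb E\ell}$, where
$$
a_1^2=D'\{(D'+T)\|\mathbf e\|^2+T\kappa^2\},\qquad a_2=\|\mathbf e\|+\kappa .
$$
Using (8) and $D'\le D$,
$$
\begin{aligned}
(a_1+a_2)^2&\le(1+1/D')a_1^2+(1+D')a_2^2\\
&\le(D'+1)\{(D+T+2)\|\mathbf e\|^2+(T+2)\kappa^2\}\\
&=(D'+1)(D+T+2)F(\mu).
\end{aligned}
$$
As $\mathbf e^\top\mathbf u=F(\mu)$, we conclude that
$$
\mathbb E\ell\ge\frac{D'^2}{D'+1}\cdot\frac{F(\mu)}{D+T+2}.
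$$
The theorem follows from $D'^2/(D'+1)\ge D'-1\ge D-q-3$.

For (4), which is trivial if $N\le3$, let $q=0$. Every decomposition in (7) then satisfies $s_*\le\|\mathbf e\|+\theta_1\|\mathbf h\|+\theta_1s_*|t|$. Hence
$$
F(\mu)\ge \frac{s_*^2}{1+(1+s_*^2)\theta_1^2/\mu^2}.
$$
Substituting $\lambda=\theta_N$ and $D=N$ into the theorem gives (4). ∎

## Appendix B – Proof of Theorem 2

We use two standard facts about a $k\times m$ matrix $Z$ with independent standard normal entries.

First, if $k\le m$, its singular values lie in $\sqrt m\pm(\sqrt k+x)$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35). Taking $x=0.09\sqrt m$ shows that, for $k\le m/2$,
$$
\tfrac1{25}I\preceq ZZ^\top/m\preceq4I\qquad\text{with probability at least }1-2e^{-m/250}. \tag{13}
$$

Second, for any $k$ and any fixed $A\succeq0$, with probability at least $1-2e^{-m}$,
$$
\|Z^\top AZ-(\operatorname{tr}A)I_m\|\le C(\sqrt m\,\|A\|_{\rm F}+m\|A\|). \tag{14}
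$$
This is Bernstein's inequality for a weighted sum of chi-squares, combined with a union bound over a $1/4$-net of the unit sphere of size at most $9^m$ (Vershynin, 2012, Lemmas 5.2 and 5.4 and Proposition 5.16). Applied to $A^2$, it gives $\|AZ\|\le C(\|A\|_{\rm F}+\sqrt m\|A\|)$ with the same probability.

### B.1 – The span of the leading sample eigenvectors

**Lemma B.1.** *Let $\widehat\Sigma=\Sigma^{1/2}ZZ^\top\Sigma^{1/2}/m$, where $Z$ is $N\times m$ standard normal. Suppose $D(\lambda)\le m/2$, and let $k=\#\{j:\theta_j>\lambda\}$. Let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}\operatorname{span}\{\widehat\eta_1,\dots,\widehat\eta_k\}$. With probability at least $1-Ce^{-cm}$,*
$$
\|(I-\Pi)\Sigma\|\le C\lambda,\qquad\|(I-\Pi)\Sigma\|_{\rm F}^2\le C\lambda^2D(\lambda).
$$

*Proof.* The second bound follows from the first, because $\|(I-\Pi)\Sigma\eta_j\|\le\min\{C\lambda,\theta_j\}$. The first is trivial if $k=0$. Assume $k\ge1$ and use coordinates in which $\Sigma$ is diagonal.

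Let $G=Z^\top\Sigma Z$, and let $Q$ project onto its $k$ leading eigenvectors. By the singular value decomposition of $\Sigma^{1/2}Z$, the range of $\Pi$ is the range of $\Sigma ZQ$. Write
$$
G=H+\tau I+\Delta,\qquad\tau=\sum_{j>k}\theta_j,
$$
where $H$ is the contribution of the first $k$ rows of $Z$.

Since $\sum_{j>k}\theta_j^2\le\lambda^2m$, (14) gives $\|\Delta\|\le C_1m\lambda$ for some $C_1\ge1$. As $H$ has rank at most $k$, Weyl's inequality bounds the $(k+1)$th eigenvalue of $G$ by $\tau+\|\Delta\|$. Therefore every unit vector $\mathbf x\in\ker Q$ satisfies
$$
\mathbf x^\top H\mathbf x\le2C_1m\lambda. \tag{15}
$$
The shift $\tau$ has cancelled, which is why only squared eigenvalues enter $D$.

Let $J=\{j:\theta_j>100C_1\lambda\}$. If $J$ is empty, the claim is immediate. Otherwise let $Z_J$ consist of the rows of $Z$ indexed by $J$. Since $H\succeq100C_1\lambda Z_J^\top Z_J$, (15) gives $\|Z_J(I-Q)\|^2\le m/50$. Together with (13), this yields
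$$
Z_JQZ_J^\top\succeq(m/50)I .
$$
For any $\mathbf h\in\mathbb R^N$, put $\mathbf x=QZ_J^\top(Z_JQZ_J^\top)^{-1}\mathbf h_J$. Then $Z_J\mathbf x=\mathbf h_J$ and $\|\mathbf x\|^2\le50\|\mathbf h\|^2/m$. Also, $\Sigma Z\mathbf x$ lies in the range of $\Pi$.

Let $\Sigma'$ be $\Sigma$ with its diagonal entries in $J$ set to zero. We have $\|\Sigma'\|\le C\lambda$ and $\|\Sigma'\|_{\rm F}^2\le C\lambda^2m$, so $\|\Sigma'Z\|\le C\lambda\sqrt m$ by (14). Hence
$$
\|(I-\Pi)\Sigma\mathbf h\|\le\|\Sigma\mathbf h-\Sigma Z\mathbf x\|=\|\Sigma'(\mathbf h-Z\mathbf x)\|\le C\lambda\|\mathbf h\| .
$$
None of the three events used depends on $\mathbf h$. ∎

### B.2 – Estimation error and the choice of $d$

Let $\mathcal Q_d=\Sigma^{1/2}\mathcal P_d$ and $\nu_d=d+q+1$, so that $\dim\mathcal Q_d\le\nu_d$.

**Lemma B.2.** *Conditionally on the first half of the sample, for every $d\le\bar d$,*
$$
\mathbb EL(\widehat{\mathbf w}_{\rm sub})\le C\left\{\operatorname{dist}^2(\mathbf u,\mathcal Q_d)+(1+s_*^2)\nu_d/T\right\}.
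$$

*Proof.* Let $n=T-\lfloor T/2\rfloor$. Work in orthonormal coordinates on $\mathcal Q_{\bar d}$, whose dimension is at most $T/5\le(n-1)/2$. Let $\bar{\mathbf u}$ be the projection of $\mathbf u$ onto this space, let $P_j$ project onto $\mathcal Q_j$, and put $\sigma^2=1+\|\bar{\mathbf u}\|^2$.

The projections of the $n$ remaining vectors $\Sigma^{-1/2}\mathbf r_t$ are independent $N(\bar{\mathbf u},I)$. Denote their sample mean by $\widetilde{\mathbf u}=\bar{\mathbf u}+\boldsymbol\xi/\sqrt n$ and their sample covariance matrix by $S$. The event
$$
\Omega=\{\tfrac1{25}I\preceq S\preceq4I,\ \|\widetilde{\mathbf u}-\bar{\mathbf u}\|\le1\}
$$
has probability at least $1-Ce^{-cT}$. Its complement contributes at most $Cs_*^2/T$ to the expected loss.

We have $\widetilde s_{\bar d}^{\,2}=\widetilde{\mathbf u}^\top S^{-1}\widetilde{\mathbf u}$. On $\Omega$, the penalty coefficient $\rho=C_0(1+\widetilde s_{\bar d}^{\,2})/T$ therefore satisfies
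$$
C_0\sigma^2/(8T)\le\rho\le51C_0\sigma^2/T. \tag{16}
$$

Put $\boldsymbol\zeta=\widetilde{\mathbf u}-S\bar{\mathbf u}$ and $\widehat{\mathbf v}=\Sigma^{1/2}\widehat{\mathbf w}_{\rm sub}$. By (5), the pair $(\widehat{\mathbf v},\widehat d)$ minimizes
$$
(\mathbf v-\bar{\mathbf u})^\top S(\mathbf v-\bar{\mathbf u})-2\mathbf v^\top\boldsymbol\zeta+\rho\nu_j
$$
over $j\le\bar d$ and $\mathbf v\in\mathcal Q_j$. We compare it with $(P_d\bar{\mathbf u},d)$. Write
$$
x=\|\widehat{\mathbf v}-\bar{\mathbf u}\|,\qquad\beta=\|\bar{\mathbf u}-P_d\bar{\mathbf u}\|,\qquad d'=\max\{d,\widehat d\}.
$$
On $\Omega$, the comparison gives
$$
x^2/25\le4\beta^2+2(x+\beta)\|P_{d'}\boldsymbol\zeta\|+\rho(\nu_d-\nu_{\widehat d}).
$$
Since $\nu_d-\nu_{\widehat d}\le2\nu_d-\nu_{d'}$, it follows that
$$
x^2/50\le5\beta^2+2\rho\nu_d+\max_{j\le\bar d}\{51\|P_j\boldsymbol\zeta\|^2-\rho\nu_j\}. \tag{17}
$$

To bound the maximum, choose a unit vector $\mathbf a$ with $\bar{\mathbf u}=\|\bar{\mathbf u}\|\mathbf a$. Represent $(n-1)S$ as a sum of $n-1$ outer products of independent standard normal vectors. Conditioning on their components along $\mathbf a$ gives
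$$
S\mathbf a=\frac{\chi}{n-1}\mathbf a+\frac{\sqrt\chi}{n-1}\boldsymbol\xi',
$$
where $\chi\sim\chi^2_{n-1}$, and $\boldsymbol\xi'\sim N(0,I-\mathbf a\mathbf a^\top)$ is independent of $\boldsymbol\xi$. On $\Omega$ we have $\chi\le4(n-1)$, and so
$$
\|P_j\boldsymbol\zeta\|^2\le\frac{C_2\sigma^2}{T}(Y+Y_j),\qquad Y=\frac{(\chi-n+1)^2}{n-1},\quad Y_j=\|P_j\boldsymbol\xi\|^2+\|P_j\boldsymbol\xi'\|^2 .
$$
The constant $C_2$ does not depend on $C_0$. Take $C_0\ge1632\,C_2$. By (16), the maximum in (17) is at most
$$
\frac{51C_2\sigma^2}{T}\Big\{Y+\sum_j(Y_j-4\nu_j)_+\Big\}.
$$

Now $\mathbb EY=2$, and $Y_j$ is stochastically dominated by $\chi^2_{2\nu_j}$. The inequality $z_+\le4e^{z/4}$ gives $\mathbb E(Y_j-4\nu_j)_+\le4(2/e)^{\nu_j}$, which is summable. Thus
$$
\mathbb E(x^2\mathbb 1_\Omega)\le C(\beta^2+\sigma^2\nu_d/T).
$$
Finally, $L(\widehat{\mathbf w}_{\rm sub})\le\|\mathbf u-\bar{\mathbf u}\|^2+x^2$ by (1), and $\|\mathbf u-\bar{\mathbf u}\|^2+\beta^2=\operatorname{dist}^2(\mathbf u,\mathcal Q_d)$. ∎

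### B.3 – Systematic error

Fix $\lambda$. If $D(\lambda)>T/10$, the required bound follows from $L\le s_*^2$. Otherwise Lemma B.1 applies to the first half of the sample, with $m=\lfloor T/2\rfloor-1$, and $k\le\min\{D(\lambda),\bar d\}$.

The first-half mean satisfies $\Sigma^{1/2}\widehat E=\Sigma\mathbf u+\Sigma\boldsymbol\xi/\sqrt{m+1}$, where $\boldsymbol\xi$ is standard normal and independent of $\Pi$. For the minimizer in (7), we can thus write
$$
\mathbf u=\Sigma^{1/2}(\mathbf b+t\widehat E)+\Sigma\mathbf h-\frac{t}{\sqrt{m+1}}\Sigma\boldsymbol\xi+\mathbf e .
$$
Both the first term and the range of $\Pi$ lie in $\mathcal Q_k$. On the event of Lemma B.1, averaging over $\boldsymbol\xi$ gives
$$
\mathbb E_{\boldsymbol\xi}\operatorname{dist}^2(\mathbf u,\mathcal Q_k)\le C\Big\{\lambda^2\|\mathbf h\|^2+\frac{t^2\lambda^2D(\lambda)}{m+1}+\|\mathbf e\|^2\Big\}\le CF(\lambda).
$$
The complementary event contributes at most $Cs_*^2/T$. Lemma B.2 with $d=k$ completes the proof. ∎

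## Appendix C – Proofs of Corollaries 3 and 4

The left inequality of Corollary 3 holds because $\widehat{\mathbf w}_{\rm sub}$ is equivariant. For the right inequality, put
$$
D^*=T\sqrt{R^*/(1+s_*^2)}+2(q+3).
$$
It suffices to show that $\mathbb EL(\widehat{\mathbf w}_{\rm sub})\le C(1+s_*^2)D^*/T$. This is trivial if $D^*>T$. Otherwise it follows from Theorem 2 once we find $\lambda$ with
$$
D(\lambda)\le D^*,\qquad F(\lambda)\le6(1+s_*^2)D^*/T. \tag{18}
$$

If $D^*\ge N$, any sufficiently small $\lambda$ will do, since $F(\lambda)\le\lambda^2\|\Sigma^{-1}\mathbf u\|^2$. If $D^*<N$, choose $\lambda$ with $D(\lambda)=D^*$. Theorem 1 and the monotonicity of $F$ give $R^*\ge D^*F(\lambda)/(6T)$. Since $R^*\le(1+s_*^2)(D^*/T)^2$, we obtain (18). This proves Corollary 3.

In Corollary 4, (a) implies $D^*=o(T)$, and then (18) gives (b). Theorem 2 shows that (b) implies (c). Clearly (c) implies (a).

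Now let $q=0$ and let $s_*$ be bounded. Under (b), the minimizer in (7) provides $\mathbf h'=\mathbf h+t\mathbf u$ such that
$$
\mathbf u=\Sigma\mathbf h'+\mathbf e,\qquad\lambda\|\mathbf h'\|+\|\mathbf e\|\to0. \tag{19}
$$
With $d=\#\{j:\theta_j>\lambda\}$, it follows that $\sum_{j>d}(\eta_j^\top\mathbf u)^2\to0$. In particular, $d\ge1$ eventually. Since $D(\theta_d)\le D(\lambda)=o(T)$, condition (6) holds.

Conversely, assume (6). Put $\epsilon=D(\theta_d)/T\to0$ and $\lambda=\epsilon^{1/4}\theta_d$. Eventually $D(\lambda)\le\epsilon^{-1/2}D(\theta_d)=\sqrt\epsilon\,T$. Taking $t=0$ in (3) gives
$$
F(\lambda)\le\sqrt\epsilon\,s_*^2+\sum_{j>d}(\eta_j^\top\mathbf u)^2\to0 .
$$
Thus (b) holds. ∎

## Appendix D – Proof of Theorem 5

Let $\Sigma=\operatorname{diag}(\delta,\delta^2,\dots,\delta^N)$, where $\delta>0$ will be chosen small depending on $N$ and $T$. For $\omega=(\omega_2,\dots,\omega_N)\in\{-1,1\}^{N-1}$, set
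$$
\mathbf u=(1,\omega_2/\sqrt T,\dots,\omega_N/\sqrt T)^\top,\qquad E=\Sigma^{1/2}\mathbf u .
$$
Then $s_*^2=1+(N-1)/T$.

### D.1 – The lower bound for a single rule

Draw $\omega$ uniformly. The statistics $z_j=\sqrt{T/\theta_j}\,\widehat E_j\sim N(\omega_j,1)$, $j\ge2$, computed from the full sample, are sufficient. Given the data, the $\omega_j$ are independent with variances $\gamma_j=\cosh^{-2}z_j$. The variables $\gamma_j$ are positive and i.i.d., with a law that does not depend on $N$, $T$ or $\delta$.

Let $\mathbf m$ be the posterior mean of $\mathbf u$. The posterior mean of $\mathbf u\mathbf u^\top$ is
$$
\mathbf m\mathbf m^\top+T^{-1}\operatorname{diag}(0,\gamma_2,\dots,\gamma_N).
$$
Its trace is $s_*^2$, and its largest eigenvalue is at most $\|\mathbf m\|^2+\max_j\gamma_j/T$. Every portfolio therefore has posterior expected loss at least
$$
\frac1T\Big(\sum_j\gamma_j-\max_j\gamma_j\Big)\ge\frac1T\sum_{i=1}^{\lfloor(N-1)/2\rfloor}\min\{\gamma_{2i},\gamma_{2i+1}\}.
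$$
The right side has expectation at least $cN/T$. This proves (ii) for every $\delta$.

### D.2 – An equivariant rule for each market

Fix $\omega$, and regard the coordinates $u_j$ as given constants. Using the full sample, orient the sample eigenvectors so that $\mathbf 1^\top\widehat\eta_j>0$, and define
$$
\check{\mathbf w}=\sum_{j=1}^Nu_j\widehat\theta_j^{-1/2}\widehat\eta_j .
$$
Set $\check{\mathbf w}=0$ when this is not uniquely defined. The rule is equivariant under all orthogonal maps fixing $\mathbf 1$.

Let $m=T-1$ and $S=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$, whose law does not depend on $\delta$. Let $\Omega$ be the event $\frac1{25}I\preceq S\preceq4I$. Write $S=U^\top U$, with $U$ upper triangular and positive on the diagonal. Put
$$
H=[\widehat\eta_1,\dots,\widehat\eta_N],\qquad W=\Sigma^{1/2}H\operatorname{diag}(\widehat\theta_j^{-1/2}).
$$
Then $\Sigma^{1/2}\check{\mathbf w}=W\mathbf u$ and $W^\top SW=I$.

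We claim that $W\to U^{-1}$ as $\delta\to0$, for each fixed $S$ in $\Omega$. We have $\|W\|\le5$, and $\theta_j/25\le\widehat\theta_j\le4\theta_j$ by the Courant–Fischer theorem. Since $W_{ij}=H_{ij}(\theta_i/\widehat\theta_j)^{1/2}$,
$$
|W_{ij}|\le5\sqrt\delta\quad(i>j),\qquad|H_{ij}|\le10\sqrt\delta\quad(i<j).
$$
Every limit point of $H$ is orthogonal and triangular, hence diagonal, and the orientation makes it $I$. Every limit point of $W$ is therefore upper triangular with positive diagonal and satisfies $W^\top SW=I$. Uniqueness of the Cholesky factor proves the claim.

By (1), $L(\check{\mathbf w})\le\|U_{11}W\mathbf u-\mathbf u\|^2$. Bounded convergence, (13) and the bound $\|U^{-1}\|\le5$ on $\Omega$ give
$$
\limsup_{\delta\to0}\mathbb EL(\check{\mathbf w})\le25\,\mathbb E\|(U_{11}I-U)\mathbf u\|^2+4e^{-m/250}.
$$

By Bartlett's decomposition, the entries of $U$ are independent, with $mU_{jj}^2\sim\chi^2_{m-j+1}$ and $\sqrt m\,U_{ij}\sim N(0,1)$ for $i<j$. In particular,
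$$
\mathbb E(U_{jj}-1)^2\le\mathbb E(U_{jj}^2-1)^2\le(N+2)/m.
$$
The first column of $U_{11}I-U$ vanishes, so
$$
\mathbb E\|(U_{11}I-U)\mathbf u\|^2=\frac1T\sum_{j=2}^N\Big\{\mathbb E(U_{11}-U_{jj})^2+\frac{j-1}m\Big\}\le\frac{CN^2}{T^2}.
$$
Also $e^{-m/250}\le C/T^2$. There are finitely many $\omega$, so a single small $\delta$ gives (i) for all of them. ∎

## Appendix E – Proof of Theorem 6

Let $m=T-1$. Write $\widehat\Sigma=\Sigma^{1/2}ZZ^\top\Sigma^{1/2}/m$ and $\widehat{\mathbf u}=\Sigma^{-1/2}\widehat E=\mathbf u+\boldsymbol\xi/\sqrt T$, where $Z$ and $\boldsymbol\xi$ are independent and standard normal.

### E.1 – The case $N=O(T)$

Necessity follows from Corollary 4, since $\widehat{\mathbf w}_d$ is equivariant. For sufficiency, take $\lambda$ as in (b) and $d=\#\{j:\theta_j>\lambda\}$. Then $d=o(T)$, and $d\ge1$ eventually. By (19) and Lemma B.1, $\|(I-\Pi)\mathbf u\|\to_p0$.

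The matrix $\Lambda=\Sigma(\Sigma+\lambda I)^{-1}$ has norm at most one, and
$$
\operatorname{tr}\Lambda\le\sum_j\min\{1,\theta_j/\lambda\}\le\sqrt{ND(\lambda)}=o(T).
$$
Koltchinskii and Lounici (2017) showed that the empirical covariance $\widehat\Lambda$ of $m$ independent $N(0,\Lambda)$ vectors satisfies
$$
\mathbb E\|\widehat\Lambda-\Lambda\|\le C\big\{(\|\Lambda\|\operatorname{tr}\Lambda/m)^{1/2}+\operatorname{tr}\Lambda/m\big\}.
$$
Hence there is $\epsilon=o_p(1)$ such that, for all $\mathbf w$,
$$
|\mathbf w^\top(\widehat\Sigma-\Sigma)\mathbf w|\le\epsilon(\mathbf w^\top\Sigma\mathbf w+\lambda\|\mathbf w\|^2). \tag{20}
$$

Applying (20) on $\operatorname{span}\{\eta_1,\dots,\eta_d\}$ gives $\widehat\theta_d\ge(1-2\epsilon)\lambda$. With probability tending to one, we thus have $\lambda\|\mathbf w\|^2\le2\mathbf w^\top\widehat\Sigma\mathbf w$ on $\operatorname{span}\{\widehat\eta_1,\dots,\widehat\eta_d\}$. By (20) again, $\mathbf w^\top\widehat\Sigma\mathbf w/\mathbf w^\top\Sigma\mathbf w\to_p1$ uniformly on this span.

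Equivalently, the compression $S_d$ of $ZZ^\top/m$ to the range of $\Pi$ satisfies $\|S_d-I\|\to_p0$. Since $\mathbb E\|\Pi\boldsymbol\xi\|^2=d=o(T)$,
$$
\|\Sigma^{1/2}\widehat{\mathbf w}_d-\mathbf u\|=\|S_d^{-1}\Pi\widehat{\mathbf u}-\mathbf u\|\to_p0 .
$$
This proves (i).

### E.2 – The case $N/T\to\infty$

Put $\varrho=N/T$. Here $\mathbf u=\eta_1+\eta_2$ and $s_*=\sqrt2$. Condition (6) holds with $d=2$, because $N/(T\theta_2^2)=\varrho^{-1/2}$. So $\widehat{\mathbf w}_{\rm sub}$ is efficient.

Use the $\eta_j$ as coordinates and define
$$
W_d=\Sigma^{1/2}\Big(\sum_{k\le d}\widehat\theta_k^{-1}\widehat\eta_k\widehat\eta_k^\top\Big)\Sigma^{1/2}.
$$
Then $\mathbf v_d=\Sigma^{1/2}\widehat{\mathbf w}_d=W_d\widehat{\mathbf u}$, and $W_1\preceq W_d\preceq W:=W_m$.

Let $\mathbf z_j^\top$ be the rows of $Z$, and write $G=Z^\top\Sigma Z=N\mathbf z_1\mathbf z_1^\top+G_0$. By (14) and $\theta_2m=o(N)$, we have $\|G_0/N-I\|\to_p0$. Since $W=m\Sigma ZG^{-2}Z^\top\Sigma$,
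$$
W_{11}=\frac{mN^2\|G_0^{-1}\mathbf z_1\|^2}{(1+N\mathbf z_1^\top G_0^{-1}\mathbf z_1)^2}\to_p1,\qquad W_{22}=m\theta_2^2\|G^{-1}\mathbf z_2\|^2=O_p(\varrho^{-1/2}).
$$
Moreover, $\|\widehat\Sigma^+\|=m\|G^{-1}\|=O_p(1/\varrho)$. Therefore
$$
\operatorname{tr}W\le W_{11}+W_{22}+m\|\widehat\Sigma^+\|=o_p(T).
$$

The decomposition of $G$ also gives $\widehat\theta_1/N\to_p1$ and $\widehat\theta_2/N\to_p0$. We have $\widehat\Sigma_{11}/N\to_p1$ and $\widehat\Sigma_{11}\le\widehat\theta_1(\eta_1^\top\widehat\eta_1)^2+\widehat\theta_2$. It follows that $(\eta_1^\top\widehat\eta_1)^2\to_p1$, and so $(W_1)_{11}\to_p1$. Hence $(W_d)_{11}\to_p1$ uniformly in $d$.

Let $\mathbf x=\widehat{\mathbf u}-\eta_1=\eta_2+\boldsymbol\xi/\sqrt T$. Since $\boldsymbol\xi$ is independent of $W$,
$$
\mathbf x^\top W\mathbf x\le2W_{22}+2\boldsymbol\xi^\top W\boldsymbol\xi/T=o_p(1),\qquad\widehat{\mathbf u}^\top W\widehat{\mathbf u}=O_p(1).
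$$
Using $0\preceq W_d\preceq W$ and the Cauchy–Schwarz inequality, we obtain, for all $d$,
$$
\begin{aligned}
|(\mathbf v_d)_1-(W_d)_{11}|^2&\le W_{11}\,\mathbf x^\top W\mathbf x,\\
(\mathbf v_d)_2^2&\le W_{22}\,\widehat{\mathbf u}^\top W\widehat{\mathbf u},\\
\sum_{j\ge3}(\mathbf v_d)_j^2\le\|\widehat{\mathbf w}_d\|^2&\le\|\widehat\Sigma^+\|\,\widehat{\mathbf u}^\top W\widehat{\mathbf u}.
\end{aligned}
$$
The three right sides are $o_p(1)$ and do not depend on $d$. Thus $\max_d\|\mathbf v_d-\eta_1\|\to_p0$, and $s(\widehat{\mathbf w}_d)\to_p1=s_*/\sqrt2$ uniformly in $d$. ∎

## References

[1] Birgé, L. and P. Massart (2001), Gaussian model selection, *Journal of the European Mathematical Society*, **3**, 203-268.

[2] Cai, T.T. and A. Zhang (2018), Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics, *Annals of Statistics*, **46**, 60-89.

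[3] Chen, J. and M. Yuan (2016), Efficient portfolio selection in a large market, *Journal of Financial Econometrics*, **14**, 496-524.

[4] Da, R., S. Nagel and D. Xiu (2024), The statistical limit of arbitrage, NBER Working Paper 33070.

[5] DeMiguel, V., L. Garlappi and R. Uppal (2009), Optimal versus naive diversification: how inefficient is the 1/N portfolio strategy?, *Review of Financial Studies*, **22**, 1915-1953.

[6] Halko, N., P.G. Martinsson and J.A. Tropp (2011), Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, *SIAM Review*, **53**, 217-288.

[7] Hucker, L. and M. Wahl (2022), A note on the prediction error of principal component regression in high dimensions, arXiv:2212.04959.

[8] Kim, J., H. Fu, P. Bartlett, J.D. Lee and J. Wu (2026), Principal component regression dominates all monotone spectral filters for linear regression, arXiv:2609.39440.

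[9] Koltchinskii, V. and K. Lounici (2017), Concentration inequalities and moment bounds for sample covariance operators, *Bernoulli*, **23**, 110-133.

[10] Kozak, S., S. Nagel and S. Santosh (2018), Interpreting factor models, *Journal of Finance*, **73**, 1183-1223.

[11] Ledoit, O. and M. Wolf (2017), Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks, *Review of Financial Studies*, **30**, 4349-4388.

[12] Lu, Y., Y. Yang and T. Zhang (2024), "Double descent" in portfolio optimization: dance between theoretical Sharpe ratio and estimation accuracy, arXiv:2411.18830.

[13] Markowitz, H. (1952), Portfolio selection, *Journal of Finance*, **7**, 77-91.

[14] Pav, S.E. (2014), Bounds on portfolio quality, arXiv:1409.5936.

[15] Vershynin, R. (2012), Introduction to the non-asymptotic analysis of random matrices, in *Compressed Sensing: Theory and Applications*, Cambridge: Cambridge University Press, 210-268.

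[16] Wahl, M. (2020), Lower bounds for invariant statistical models with applications to principal component analysis, arXiv:2005.06869.

[17] Wahl, M. (2021), Van Trees inequality, group equivariance, and estimation of principal subspaces, arXiv:2107.08723.

[18] Zhao, P. (2026), De-floored principal component regression: when rank selection alone is insufficient for prediction, arXiv:2607.16638.
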